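# Limits of Adaptive Online-to-Batch Conversion from Mini-Batch Losses in Multi-Objective Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Online methods for multi-objective learning must turn $T$ iterates into one model. The adaptive conversion of Liu et al. (2026) discards Pareto-dominated iterates. Its analysis rests on one property: the reweighting raises the average loss of none of the $m$ objectives. That analysis uses exact losses, while the implementation uses mini-batches. We ask when the property can hold in expectation, given $n$ fresh independent losses in $[0,1]$ per iterate and objective, and call such a conversion *safe*.

For $m\ge2$, a safe conversion that sees only batch means never improves on uniform weights, whatever the batch size. Given the individual losses, improvement is possible exactly when $n\ge2$ and the loss vectors lie in no common hyperplane.

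Our main lower bound concerns Bernoulli losses whose means are independent clipped Gaussian perturbations of $1/2$ at scale $\sigma$. There, every safe conversion has expected gain at most $2(200n\sigma^2\sqrt{T/m})^m$ plus a Gaussian tail term. For $n\ge6$, $n\sigma^2\le1$ and $m\ge\ln T$, the resulting threshold $T\asymp m/(n\sigma^2)^2$ is tight: above it, an explicit but computationally expensive safe conversion has inverse-polynomial gain. We also give a convex example on which Pareto pruning with a fixed batch size does not converge.

## 1 Introduction

Multi-objective learning (MOL) trains one model for several losses, such as those of different tasks, clients or groups. A standard approach minimizes the largest weighted loss, known as Tchebycheff scalarization (TCH), by running online mirror descent on the model and on the objective weights (Mohri et al., 2019; Sagawa et al., 2020; Liu et al., 2026). Its regret analysis controls the average loss of the iterates on each objective. An online-to-batch conversion must then produce a model that inherits this control.

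Existing conversions fall into three lines. *Uniform averaging* (Cesa-Bianchi et al., 2004) ignores the observed losses. *Pareto pruning*, the conversion in AdaOMD-TCH (Liu et al., 2026), moves the weight of each dominated iterate to iterates that dominate it. With exact losses this harms no objective, so the convergence rate is preserved. To save computation, its authors compare mini-batch losses instead, and report that this works well empirically. *Noise-aware reweighting* is developed for a single objective by Bhaskara et al. (2026). From one unbiased estimate per iterate, they obtain weights that are never worse than uniform in expectation and that gain at least the variance of the iterates' losses.

One might hope to combine the last two lines into a conversion that uses noisy losses, harms no objective, and sometimes helps. This paper determines when that is possible for conversions that see only fresh, independent, bounded losses. Table 1 summarizes the answer.

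**Table 1: Comparison with previous conversions.**

| Conversion | Objectives | Observes | Safe | Gain over uniform weights |
|---|---|---|---|---|
| Pareto pruning (Liu et al., 2026) | any $m$ | exact losses | yes | nonzero if an iterate is dominated |
| Bhaskara et al. (2026) | $m=1$ | batch means | yes | at least the variance |
| Pareto pruning (Proposition 3.1) | $m\ge2$ | batch means | **no** | can fail to converge |
| Every safe conversion (Theorem 3.2) | $m\ge2$ | batch means | yes | **always zero** |
| Ours (Theorem 3.2) | $m\ge2$ | individual losses, $n\ge2$ | yes | **positive wherever a safe gain is possible** |

Theoretically, we show that every safe gain vanishes on the zero set of a determinant. We turn this into a quantitative lower bound by evaluating the gain at complex loss values. On a natural random instance with signal-to-noise ratio $n\sigma^2$, safe gains are exponentially small in $m$, up to a tail term, until $T$ is of order $m/(n\sigma^2)^2$. Unsafe conversions gain an inverse polynomial on the same instance already at $T=2$.

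We complement this with DetSafe, a procedure that makes any pilot conversion safe. For $n\ge6$, $n\sigma^2\le1$ and $m\ge\ln T$, it matches the threshold up to a constant. With a further logarithmic factor in $T$, its gain on that instance is within $O(\ln T)$ of the best common gain of any conversion, safe or not.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $\Delta_T$ for the probability simplex in $\mathbb R^T$, and $J=I-\mathbf 1\mathbf 1^\top/T$ for the centering matrix. Inequalities and positive parts of vectors are coordinatewise. For a matrix, $\|\cdot\|$ is the operator norm, $s_j$ and $s_{\min}$ are singular values, and $\operatorname{adj}$ is the adjugate. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 2.1 Multi-objective learning

Given convex objectives $f_1,\dots,f_m$ on a convex set $\Theta$ and a preference $w\in\Delta_m$, let $\operatorname{TCH}(\theta;w)=\max_i w_if_i(\theta)$. One point *dominates* another if it is no worse on every objective and better on at least one.

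The iterates $\theta^{(1)},\dots,\theta^{(T)}$ define a *loss table* $M\in\mathbb R^{T\times m}$ by $M_{ti}=f_i(\theta^{(t)})$. Under boundedness assumptions, the analysis of Liu et al. (2026) shows that $\max_i w_i\frac1T\sum_tM_{ti}$ is within $O(\sqrt{\log m/T})$ of the optimal TCH value. By convexity, the output $\sum_tp_t\theta^{(t)}$ inherits this bound whenever

$$\sum_tp_tM_{ti}\le\frac1T\sum_tM_{ti}\qquad\text{for all }i\in[m].\tag{1}$$

Their key lemma (their Appendix A.1) establishes (1) for exact Pareto pruning, for an arbitrary sequence of iterates.

### 2.2 Conversions from mini-batch losses

Fix the iterates. An *instance* assigns to each pair $(t,i)$ a law on $[0,1]$ with mean $M_{ti}$. The data are $n$ draws from each law, all independent. A *conversion* is a measurable map from the data to $p\in\Delta_T$, and we write $q=p-\mathbf 1/T$.

**Definition 2.1 (Gain and safety).** The *gain* of a conversion on an instance is the vector $g=-M^\top\mathbb E[q]\in\mathbb R^m$. A conversion is *safe* if $g\ge0$ on every instance.

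Safety is (1) in expectation. Randomized conversions are covered, since averaging over internal randomness does not change $g$.

**Definition 2.2 (Singular table).** A real table $M$ is *singular* if $D(M):=\det(M^\top JM)=0$. Equivalently, its rows lie in a common affine hyperplane of $\mathbb R^m$.

Every table is singular when $T\le m$. For one objective, the following is known.

**Theorem 2.3 (Bhaskara et al., 2026).** For $m=1$, there is a safe conversion that uses only batch means and has gain at least $\|JM\|^2/T$ on every instance.

## 3 Safe conversions

Section 3.1 shows what can go wrong with mini-batch Pareto pruning and characterizes when a safe improvement exists. Section 3.2 gives the main lower bound, and Section 3.3 gives the matching conversion. Section 3.4 compares our results and techniques with earlier work. Proofs are in Appendix A.

### 3.1 When is improvement possible?

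We first show that exact comparisons cannot simply be replaced by mini-batch comparisons.

**Proposition 3.1.** Let $m\ge2$, $n\ge1$, $w_1>0$, and let $T$ exceed an absolute constant. There is a problem on $\Theta=[0,1]$, with affine $1$-Lipschitz sample losses in $[0,1]$, such that the following holds. Run AdaOMD-TCH from $\theta^{(1)}=1$ with primal step size at most $2/\sqrt T$ and any dual step size, deciding dominance by means of batches of size $n$. With probability at least $1/2$, its output $\tilde\theta$ satisfies

$$\operatorname{TCH}(\tilde\theta;w)-\min_\theta\operatorname{TCH}(\theta;w)\ge c\,w_1\min\{1,\sqrt{\ln T/n}\}.$$

The comparison batches may be fresh or may be the training batches.

For fixed $n$ the error does not tend to zero, although uniform averaging of the same iterates converges under the prescribed step sizes. The next theorem concerns every possible replacement for Pareto pruning.

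**Theorem 3.2.** Let $m\ge2$.

(a) For every $n$ and $T$, a safe conversion that depends only on the batch means has $g=0$ on every instance.

(b) Every safe conversion has $g=0$ on every instance whose table is singular.

(c) If $n\ge2$, there is a safe conversion with $g_i>0$ for all $i$ on every instance whose table is not singular.

**Remark 3.3.** Uniform weights can therefore be safely improved if and only if $n\ge2$ and $T>m$. Two separately reported losses allow an improvement that the mean of arbitrarily many does not. Part (b) applies even when one iterate dominates all the others by a wide margin.

### 3.2 A lower bound for every safe conversion

**Formulation.** Theorem 3.2 does not say how large a safe gain can be. To measure this, let the *random instance of scale $\sigma$* have Bernoulli losses with means $\frac12+\sigma\xi_{ti}$ clipped to $[\frac14,\frac34]$, where the $\xi_{ti}$ are independent standard Gaussians. We write $\mathbb E[g_i]$ for the gain averaged over this instance. The conversion may know $\sigma$.

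**Theorem 3.4.** For all $m,n,T\ge1$ and $\sigma>0$, every safe conversion satisfies, for every $i\in[m]$,

$$\mathbb E[g_i]\le2\Big(200\,n\sigma^2\sqrt{T/m}\Big)^m+9Tm\,e^{-1/(32\sigma^2)}.$$

**Remark 3.5.** The obstruction comes from safety, since the data do contain useful information. If $Y$ is the table of batch means, the conversion $q=-JY\mathbf 1/(mT)$ has $\mathbb E[g_i]=\operatorname{Var}(M_{11})(T-1)/(mT)$. For $\sigma\le1$ this is of order $\sigma^2/m$ for every $T\ge2$.

**Analysis.** For Bernoulli losses, the gain is a polynomial in $M$. After averaging over rotations of the iterates, safety makes it divisible by $D(M)$. The gain is also the expectation of a bounded statistic, so it stays bounded in mean square under complex Gaussian perturbations of variance about $1/n$. Below the threshold, such perturbations make $D$ exponentially larger than it is at a typical real table. The quotient of the gain by $D$ must be correspondingly small.

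### 3.3 A matching conversion

**Key idea.** Start with pilot weights and estimate the harm they cause to each objective. We cancel that harm by solving an $m\times m$ linear system whose matrix $B$ is unknown. Inverting an estimate of $B$ would introduce bias. However, $\operatorname{adj}B$ and $\det B$ have unbiased estimates, so we can solve the system in expectation up to a nonnegative multiple of $(\det B)^2$. The resulting weights may leave the simplex. Averaging them over rearrangements of the data brings them back without changing their expectation.

**Algorithm implementation.** Assume $T>m$ and $n\ge6$. For a sufficiently large absolute constant $C_0$, set

$$b=\lfloor n/6\rfloor,\qquad\rho=C_0\sqrt{(m+\ln T)/b},\qquad\gamma=1/(T\sqrt b).$$

> **Algorithm 1: DetSafe**
>
> 1. Split every batch into parts $0,\dots,5$ of $b$ losses each. Let $Y_0,\dots,Y_5$ be the tables of part means.
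> 2. From part 0, compute any pilot $p^0\in\Delta_T$. Put $q^0=p^0-\mathbf 1/T$ and $\tau=3\|q^0\|_2\sqrt{\ln T/b}$. Also from part 0, choose $V\in\mathbb R^{T\times m}$ with orthonormal columns, orthogonal to $\mathbf 1$, whose span contains the columns of $JY_0$.
> 3. Put $B_k=Y_k^\top V$ for $k=1,2,3$. If $s_{\min}(B_3)<\rho$, set $\kappa=0$ and $K=0$. Otherwise set
> $$\kappa=\frac{\det B_1\det B_2}{(\det B_3)^2},\qquad K=\frac{\operatorname{adj}(B_1)\det B_2}{(\det B_3)^2}.$$
> 4. Let $\chi$ be the indicator of $Y_4^\top q^0\le-\tau\mathbf 1$, let $h=(Y_5^\top q^0)_+$, and put
> $$\tilde q=\kappa\chi q^0-VK(\chi h+\gamma\mathbf 1).$$
> 5. Let $\mathbb E_*$ average over the following rearrangements, independent for each $(t,i)$ and $j\in[b]$: permute the $j$-th losses of parts 1, 2, 3 uniformly, and independently permute those of parts 4, 5 uniformly.
> 6. **Output** $p=\mathbf 1/T+\frac34\mathbb E_*\tilde q$.

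**Complexity analysis.** Step 5 averages exponentially many terms. DetSafe establishes what is statistically possible, and we make no claim of computational efficiency.

**Theorem 3.6.** Let $T>m$ and $n\ge6$. For every pilot, DetSafe outputs a point of $\Delta_T$ on all data and is safe. Moreover, fix an instance, condition on part 0, and let $g^0=-M^\top q^0$ be the pilot's gain.

(a) If $s_{\min}(M^\top V)\ge2\rho$, then $g\ge\frac\gamma2\mathbf 1$.

(b) If in addition $g^0\ge2\tau\mathbf 1$, then $g\ge g^0/2$.

(c) In all cases, $\mathbb E\max_i(M^\top q)_i\le1/\sqrt T$.

By (c) and convexity, DetSafe keeps the expected TCH guarantee of Liu et al. (2026) up to an additive $1/\sqrt T$. This holds even when the pilot is mini-batch Pareto pruning. We now specialize the theorem to the random instance.

**Corollary 3.7.** Let $n\ge6$, $n\sigma^2\le1$, $T\ge2$, and put $T^*=m/(n\sigma^2)^2$. On the random instance of scale $\sigma$:

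(a) If $T\le cT^*$, every safe conversion has $\mathbb E[g_i]\le2^{1-m}+9Tm\,e^{-1/(32\sigma^2)}$ for all $i$.

(b) If $T\ge CT^*$ and $m\ge\ln T$, DetSafe has $\mathbb E[g_i]\ge1/(T\sqrt n)$ for all $i$.

(c) If $T\ge CT^*\ln T$, DetSafe with a suitable pilot has $\mathbb E[g_i]\ge c\sigma^2\sqrt{n/(m\ln T)}$ for all $i$.

(d) Every conversion, safe or not, has $\min_i\mathbb E[g_i]\le C\sigma^2\sqrt{n\ln T/m}$.

**Remark 3.8.** For example, take $n=6$ and $\sigma^2=1/m$, with $m$ large. The best safe gain is $e^{-\Omega(m)}$ at $T=cm^3$, and it is $\Omega(m^{-3})$ at $T=Cm^3$. At $T=Cm^3\ln m$ it is $m^{-3/2}$ up to logarithmic factors.

### 3.4 Conceptual comparison

**Adaptive conversions.** Proposition 3.1 does not contradict the convergence theorem of Liu et al. (2026), which uses exact dominance. It shows that the theorem does not extend to the mini-batch implementation. The closest work is Bhaskara et al. (2026), whose criterion is Definition 2.1 for $m=1$. They prove impossibility results for dependent observations and for two baseline distributions. Our obstruction appears with independent observations and the single uniform baseline.

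**Techniques.** That a square needs two observations to be estimated without bias goes back to Halmos (1946). Dereziński and Mahoney (2019) use determinants and adjugates to remove inversion bias. Our lower bound uses an identity of Newman and Shapiro (1966), closely related to Bombieri's inequality (Beauzamy et al., 1990). Step 5 of DetSafe is a Rao–Blackwellization, which we analyze by convex concentration of spectral functions as in Guionnet and Zeitouni (2000). To our knowledge, the determinantal obstruction to safe reweighting and its threshold are new.

## 4 Conclusion

With two or more objectives, the no-harm property behind adaptive online-to-batch conversion is costly to keep under mini-batch noise. Batch means permit no safe improvement. Individual losses permit one precisely on non-singular tables. In the regime of Corollary 3.7, the safe gain changes from exponentially small (up to the tail term) to inverse polynomial at $T\asymp m/(n\sigma^2)^2$.

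Our impossibility results require exact safety on all instances and concern conversions that see only losses. They do not rule out conversions that tolerate a small harm or that exploit gradients. The trade-off between harm and gain remains open, as does an efficient version of DetSafe.

**Broader Impact Statement.** This work is theoretical. When objectives represent groups of people, it cautions that selecting checkpoints by noisy losses can disadvantage some groups.

## A Proofs

### A.1 Proposition 3.1: failure of mini-batch pruning

Let $k=\min\{n,\lfloor\ln T/13\rfloor\}$ and $u=\frac12\sqrt{k/n}$. For large $T$ we have $u\ge\frac18\min\{1,\sqrt{\ln T/n}\}$. Objectives $2,\dots,m$ are identically zero. The first has sample loss

$$f_1(\theta;z)=\tfrac12+\tfrac14\theta\,(u/2+z),\qquad z\text{ uniform on }\{\pm1\}.$$

The TCH error of $\theta$ is $w_1u\theta/8$. Let $\bar z_t$ be the mean of the $t$-th comparison batch. The retained iterates are exactly the minimizers of $\theta^{(t)}(u/2+\bar z_t)$.

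Split a batch into $k$ groups of size at least $n/(2k)$. By the Paley–Zygmund inequality and symmetry, each group sum is at most $-\sqrt{n/(4k)}$ with probability at least $1/24$. Hence $\Pr(\bar z_t\le-u)\ge24^{-k}\ge T^{-1/4}$.

Each update moves $\theta$ by at most $1/\sqrt T$, so the first $\lfloor\sqrt T/2\rfloor$ iterates are at least $1/2$. With probability $1-o(1)$, one of them has $\theta^{(t)}(u/2+\bar z_t)\le-u/4$. By Hoeffding's inequality, with probability $1-o(1)$ all $t$ satisfy $|\bar z_t|\le\min\{1,2\sqrt{\ln T/n}\}\le16u$.

On these two events, every minimizer has $\theta^{(t)}\ge1/64$. So does the output, whose error is therefore at least $w_1u/512$. ∎

### A.2 Theorem 3.2: the characterization

We first show that nonnegativity near one table forces a polynomial gain to vanish on all singular tables.

**Lemma A.1.** Let $Q:\mathbb R^{T\times m}\to\mathbf 1^\perp$ be a polynomial map with $M^\top Q(M)\le0$ in a neighborhood of the constant table $\frac12$. Then $M^\top Q(M)=0$ for every singular $M$.

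*Proof.* The singular tables are exactly those of the form

$$M=\mathbf 1\mu^\top+X(\|\lambda\|_2^2I-\lambda\lambda^\top),\qquad\mu\in\mathbb R^m,\ X\in\mathbb R^{T\times m},\ \lambda\ne0.$$

They satisfy $\lambda^\top M^\top Q(M)=0$. Let $(\mu,X,\lambda)$ be near $(\frac12\mathbf 1,0,\mathbf 1)$. Then $M^\top Q(M)\le0$ and $\lambda>0$, which forces $M^\top Q(M)=0$. This expression is polynomial in $(\mu,X,\lambda)$ and vanishes on an open set, so it vanishes identically. ∎

*Proof of Theorem 3.2.* If each law is a mixture of fixed laws, then $\mathbb E[q]$ is a polynomial in the mixing weights. We use this in (a) and (b).

**Part (a).** Fix $i$, and fix the laws in column $i$, with mean vector $x\in(0,1)^T$. For a table $y$ of batch means of the other columns, let $\psi(y)=-\langle x,\mathbb E\,q(\cdot,y)\rangle$, where the expectation is over column $i$. Whatever the other laws are, $g_i=\mathbb E\psi(y)$. Taking them to be point masses shows that $\psi\ge0$ everywhere.

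Fix any $y^0$ and any $j\ne i$. Give entry $(t,j)$ a law with mean $1-x_t$ and an atom at $y^0_{tj}$. Give the remaining entries point masses at $y^0$. Then $g_i+g_j=0$, so safety gives $g_i=0$. The event $y=y^0$ has positive probability, hence $\psi(y^0)=0$.

Thus $g_i=0$ on all instances with means in $(0,1)$. For a general instance, mix each law with a point mass at $\frac12$ and let the weight of that mass tend to zero.

**Part (b).** Let the laws $\nu_{ti}$ have a singular table $M$. Consider the laws $\epsilon\nu_{ti}+(1-\epsilon)\operatorname{Ber}(x_{ti})$. For fixed $\epsilon<\frac12$, their table $\epsilon M+(1-\epsilon)x$ is an invertible affine function of $x$, and its range covers a neighborhood of $\frac12$. By Lemma A.1, the gain vanishes at $x=M$. At $x=M$ the gain is a polynomial in $\epsilon$ that vanishes on $[0,\frac12)$. It therefore vanishes at $\epsilon=1$.

**Part (c).** Let $Y$ and $Y'$ be the tables of first and second losses, each multiplied on the left by $J$. Set

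$$q=-\epsilon\,Y\operatorname{adj}(Y'^\top Y)\mathbf 1.$$

Then $q\perp\mathbf 1$, and by compactness a small constant $\epsilon=\epsilon(T,m)>0$ ensures $q\ge-\mathbf 1/T$ on all data.

Entry $(t,j)$ of $Y\operatorname{adj}(Y'^\top Y)$ is the determinant of $Y'^\top Y$ with its $j$-th row replaced by the $t$-th row of $Y$. It is affine in each of the $2m$ independent columns of $Y$ and $Y'$. Hence $\mathbb E[q]=-\epsilon JM\operatorname{adj}(M^\top JM)\mathbf 1$, and $g=\epsilon D(M)\mathbf 1$. ∎

### A.3 Theorem 3.4: the lower bound

Fix a safe conversion and an objective $i$. Let $G(M)$ be its gain $g_i$ under Bernoulli losses. This is a polynomial in $M$, so it is defined for all complex tables. By Lemma A.1, it vanishes on real singular tables. In particular $G\equiv0$ if $T\le m$, so we assume $T>m$.

Put $N=n+1$ and $r^2=1/(24N)$. Let $Z$ be a $T\times m$ table of independent circular complex Gaussians with $\mathbb E|Z_{tj}|^2=r^2$. For a polynomial $P$, write $\|P(Z)\|_2^2=\mathbb E|P(Z)|^2$. The monomials $Z^\alpha$ are orthogonal, with squared norms $\alpha!\,r^{2|\alpha|}$. In particular, $|P(0)|\le\|P(Z)\|_2$.

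The proof rests on three lemmas.

**Lemma A.2 (Complex perturbations).** For a real table $M$, let $d_{tj}$ be the distance from $M_{tj}$ to $[\frac14,\frac34]$. Then

$$\|G(M+Z)\|_2^2\le\Omega(M):=\prod_{(t,j):\,d_{tj}>0}2e^{11Nd_{tj}^2}.$$

*Proof.* Draw one extra loss per entry, forming a table $Y'$. Then $G$ is the expectation of $-(Y'^\top q)_i$. This statistic uses $N$ Bernoulli variables per entry and has absolute value at most 1.

Let $a_{tj}$ be the point of $[\frac14,\frac34]$ nearest to $M_{tj}$, and give statistics the $L^2$ norm under Bernoulli means $a_{tj}$. The map from a statistic to its expectation polynomial, evaluated at $M+Z$, is a tensor product of maps for single entries. Norms of Hilbert space operators multiply under tensor products, so it suffices to treat one entry.

Let $v=a(1-a)\ge3/16$. Expand a function $\varphi$ on $\{0,1\}^N$ in the orthonormal basis $\prod_{l\in S}(y_l-a)/\sqrt v$. Its expectation at mean $a+x$ is

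$$P(x)=\sum_{S\subseteq[N]}\hat\varphi(S)(x/\sqrt v)^{|S|}.$$

If $d=0$, applying Cauchy–Schwarz within each degree gives

$$\|P(Z)\|_2^2\le\sum_k\binom Nk k!\,(r^2/v)^k\sum_{|S|=k}|\hat\varphi(S)|^2\le\|\varphi\|_2^2.$$

If $d>0$, applying Cauchy–Schwarz over all $S$ gives

$$|P(\pm d+Z)|^2\le\|\varphi\|_2^2\big(1+|{\pm d}+Z|^2/v\big)^N\le\|\varphi\|_2^2\,e^{11N(d^2+|Z|^2)}.$$

Finally, $\mathbb Ee^{11N|Z|^2}=24/13\le2$. ∎

Let $\bar G(M)=\mathbb E_OG(OM)$, where $O$ is Haar distributed among the orthogonal matrices that fix $\mathbf 1$.

**Lemma A.3 (Divisibility).** There is a polynomial $H$ with $\bar G=D\cdot H$.

*Proof.* A polynomial in several vectors that is invariant under the orthogonal group is a polynomial in their inner products (Weyl, 1939). Hence $\bar G(M)=P(\mu,\Gamma)$ for a polynomial $P$, where $\mu$ is the vector of column means and $\Gamma=M^\top JM$. Since $T>m$, every positive semidefinite $\Gamma$ occurs with every $\mu$. Thus $P=0$ whenever $\Gamma$ is positive semidefinite and singular.

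Write $\Gamma=\begin{pmatrix}\Gamma'&u\\u^\top&x\end{pmatrix}$. Its determinant is affine in $x$, with leading coefficient $\det\Gamma'$. Division in $x$ gives

$$(\det\Gamma')^kP=\det\Gamma\cdot P_1+R(\mu,\Gamma',u)$$

for some $k$ and polynomials $P_1,R$. For $\Gamma'\succ0$, the choice $x=u^\top\Gamma'^{-1}u$ shows that $R=0$. So $R\equiv0$. The determinant of a generic symmetric matrix is irreducible and does not divide $\det\Gamma'$. It therefore divides $P$. ∎

**Lemma A.4 (Restated, Newman and Shapiro, 1966).** If $P_*$ is the top-degree homogeneous part of a polynomial $P$, then $\|P(Z)H(Z)\|_2\ge\|P_*(Z)\|_2\|H(Z)\|_2$ for every polynomial $H$.

*Proof.* Rescale so that $r=1$. The adjoint of multiplication by $P$ is then $\bar P(\partial)$, where the bar conjugates coefficients. Leibniz's rule gives

$$\|PH\|_2^2=\langle\bar P(\partial)(PH),H\rangle=\sum_\alpha\frac1{\alpha!}\big\|\overline{(\partial^\alpha P)}(\partial)H\big\|_2^2.$$

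The terms with $|\alpha|=\deg P$ sum to $\|P_*\|_2^2\|H\|_2^2$. ∎

*Proof of Theorem 3.4.* Let $\delta=3Tm\,e^{-1/(32\sigma^2)}$. Gains are at most 1, so we may assume $\delta\le1$ and $200n\sigma^2\sqrt{T/m}\le1$. The latter implies $11N\sigma^2\le1/4$. In this proof, $M=\frac12+\sigma\xi$ is the *unclipped* table.

**Bounding $\Omega$.** The density of $|\xi_{tj}|$ at $\frac1{4\sigma}+x$, for $x\ge0$, is at most $e^{-1/(32\sigma^2)}\sqrt{2/\pi}\,e^{-x^2/2}$. Integrating,

$$\Pr(d_{tj}>0)\le e^{-1/(32\sigma^2)},\qquad\mathbb E\big[2e^{11Nd_{tj}^2};\,d_{tj}>0\big]\le3e^{-1/(32\sigma^2)}.$$

By independence, $\mathbb E\Omega(M)\le e^\delta$.

**Bounding the determinant.** In a real orthonormal basis of $\mathbf 1^\perp$, we have $D(Z)=\det(W^\top W)$ for a $(T-1)\times m$ matrix $W$ of independent complex Gaussians. By Cauchy–Binet, $D(Z)=\sum_S(\det W_S)^2$, summed over sets $S$ of $m$ rows. Distinct terms are orthogonal, as one sees by rotating the phase of a row that lies in only one of the two sets. Also $\mathbb E|\det W_S|^4\ge(\mathbb E|\det W_S|^2)^2=(m!\,r^{2m})^2$. Therefore

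$$\|D(Z)\|_2\ge\binom{T-1}m^{1/2}m!\,r^{2m}\ge\Big(\frac{r^2\sqrt{Tm}}{e\sqrt2}\Big)^m.\tag{2}$$

On the real side, $D(M)/\sigma^{2m}$ is a product of independent chi-square variables with $T-1,\dots,T-m$ degrees of freedom. Hence

$$\mathbb ED(M)^2\le(\sigma^2T)^{2m}.\tag{3}$$

**Combining the bounds.** As a polynomial in $Z$, the top-degree part of $D(M+Z)$ is $D(Z)$. Lemmas A.3 and A.4, together with $|H(M)|\le\|H(M+Z)\|_2$, give

$$|\bar G(M)|\le D(M)\,\frac{\|\bar G(M+Z)\|_2}{\|D(Z)\|_2}.$$

The laws of $M$ and $Z$ are invariant under $O$. So $\mathbb EG(M)=\mathbb E\bar G(M)$, and Jensen's inequality with Lemma A.2 gives $\mathbb E\|\bar G(M+Z)\|_2^2\le\mathbb E\Omega(M)\le e$. By Cauchy–Schwarz, (2), (3) and $N\le2n$,

$$\mathbb EG(M)\le\sqrt e\,\Big(48\sqrt2\,e\,n\sigma^2\sqrt{T/m}\Big)^m\le2\Big(200n\sigma^2\sqrt{T/m}\Big)^m.$$

**Clipping.** Let $\mathcal E$ be the event that some entry is clipped, so that $\Pr(\mathcal E)\le\delta/3$. Off $\mathcal E$ we have $\Omega=1$, and hence $\mathbb E[\Omega;\mathcal E]\le e^\delta-1+\delta/3$. On $\mathcal E$, the gain at the clipped table is at most 1, while $|G(M)|\le\sqrt\Omega\le\Omega$. Clipping therefore raises the expectation by at most $e^\delta-1+2\delta/3\le3\delta$. ∎

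### A.4 Theorem 3.6: the guarantees of DetSafe

We use two established concentration bounds.

**Lemma A.5 (Talagrand, 1995).** If $f$ is a convex $L$-Lipschitz function of independent variables in $[0,1]$, then $\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{C\lambda^2L^2}$ for every real $\lambda$.

**Lemma A.6.** Let the entries of $Y\in\mathbb R^{T\times m}$ be averages of $b$ variables in $[0,1]$, all independent. For fixed $V\in\mathbb R^{T\times m}$ with orthonormal columns,

$$\Pr\big(\|(Y-\mathbb EY)^\top V\|\ge u\big)\le81^me^{-bu^2/2}.$$

*Proof.* Take a $\frac14$-net of the unit sphere with at most $9^m$ points. The norm is at most twice the maximum of $x^\top(Y-\mathbb EY)^\top Vy$ over pairs of net points. Apply Hoeffding's inequality to each pair. ∎

The next lemma holds for all data. Its only randomness is the rearrangement in Step 5.

**Lemma A.7.** If $C_0$ is large enough, then

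$$-\frac1{10T}\le\mathbb E_*\kappa\le1.1,\qquad\big\|\mathbb E_*[VK(\chi h+\gamma\mathbf 1)]\big\|_2\le\frac1{10T}.$$

*Proof.* After rearrangement, the losses within any one part are independent, and $B_1,B_2,B_3$ have the same law. Also, $(\kappa,K)$ is independent of $(\chi,h)$.

**Size of $\kappa$ and $K$.** Let $F(X)=\sum_j\ln\max\{s_j(X),\rho\}$. Then $|\det X|\le e^{F(X)}$, with equality if $s_{\min}(X)\ge\rho$. Also $\rho\|\operatorname{adj}X\|\le e^{F(X)}$. Thus

$$\max\{|\kappa|,\rho\|K\|\}\le R:=e^{F(B_1)+F(B_2)-2F(B_3)}.$$

Let $\phi_1(x)=(x/\rho-1)_+$ and $\phi_2(x)=\phi_1(x)-\ln\max\{x/\rho,1\}$. Both are convex, nondecreasing and $1/\rho$-Lipschitz on $[0,\infty)$. By the singular value inequalities of Ky Fan and Mirsky, $F_l(X)=\sum_j\phi_l(s_j(X))$ is convex and $\sqrt m/\rho$-Lipschitz in Frobenius norm. Moreover, $F=m\ln\rho+F_1-F_2$.

Each $B_k$ is a linear, $b^{-1/2}$-Lipschitz function of the losses in part $k$. So $F_l(B_k)$ is a convex function of those losses, with Lipschitz constant at most $1/C_0$. The means of the six terms $F_l(B_k)$ cancel in $\ln R$. Hölder's inequality and Lemma A.5 give $\mathbb E_*R^2\le e^{C/C_0^2}\le1.21$. In particular, $\mathbb E_*|\kappa|\le1.1$ and $\mathbb E_*\|K\|\le1.1/\rho$.

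**Sign of $\kappa$.** If $\kappa<0$, then for some $k\in\{1,2\}$ the segment from $B_3$ to $B_k$ contains a singular matrix. Since $s_{\min}(B_3)\ge\rho$, this forces $\|B_k-B_3\|\ge\rho$. One of the three matrices is then at least $\rho/2$ from their common mean. By Lemma A.6, this has probability at most $3\cdot81^me^{-b\rho^2/8}\le(11T)^{-2}$. Cauchy–Schwarz now gives $\mathbb E_*\kappa\ge-1/(10T)$.

**Size of the correction.** If $q^0=0$, then $h=0$. Otherwise let $X=(Y_5-Y_4)^\top q^0$ and $v=\|q^0\|_2^2/b\le1/b$. We have $\chi h_i\le(X_i-\tau)_+$. Each $X_i$ is a Rademacher sum with variance at most $v$, so

$$\mathbb E_*[\chi h_i]\le\int_\tau^\infty e^{-x^2/(2v)}\,dx\le\frac v\tau T^{-9/2}\le b^{-1/2}T^{-9/2}.$$

Since $m<T$, it follows that $\mathbb E_*\|\chi h+\gamma\mathbf 1\|_2\le2\gamma\sqrt m$. By independence, the correction has norm at most $2.2\gamma\sqrt m/\rho\le2.2/(C_0T)\le1/(10T)$. ∎

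*Proof of Theorem 3.6.*

**Feasibility.** Both $q^0$ and the columns of $V$ are orthogonal to $\mathbf 1$, so $\sum_tp_t=1$. Since $-1/T\le q^0_t\le1$, Lemma A.7 gives $\mathbb E_*\kappa\cdot\mathbb E_*\chi\cdot q_t^0\ge-1.1/T$. Hence $\mathbb E_*\tilde q_t\ge-1.2/T$, and $p_t\ge0$.

**Safety.** Condition on part 0 and put $B=M^\top V$. Rearrangement preserves the law of the data, so $\mathbb E[q]=\frac34\mathbb E\tilde q$. The rows of $B_k$ are independent, and every minor is multilinear in its rows. Therefore $\mathbb E\det B_k=\det B$ and $\mathbb E\operatorname{adj}B_k=\operatorname{adj}B$.

Let $\mathcal A$ be the event $s_{\min}(B_3)\ge\rho$. By independence of the parts, $\mathbb E\kappa=\alpha$ and $B\,\mathbb EK=\alpha I$, where

$$\alpha=(\det B)^2\,\mathbb E\big[(\det B_3)^{-2};\mathcal A\big]\ge0.$$

Jensen's inequality gives $\mathbb Eh\ge(-g^0)_+$. Consequently,

$$g=\tfrac34\alpha\big(\mathbb E\chi\cdot(g^0+\mathbb Eh)+\gamma\mathbf 1\big)\ge\tfrac34\alpha\big(\mathbb E\chi\cdot(g^0)_++\gamma\mathbf 1\big)\ge0.\tag{4}$$

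**Part (a).** Let $X=(B_3-B)B^{-1}$. Its rows are independent and centered, with covariance at most $\beta I$, where $\beta=1/(16b\rho^2)$. Expand in principal minors:

$$\det B_3/\det B=\det(I+X)=\sum_{S\subseteq[m]}\det X_{SS}.$$

The terms are orthogonal. A minor of order $k$ is a multilinear form in $k$ independent rows, with squared coefficient norm $k!$. Its second moment is therefore at most $k!\beta^k$. Hence $\mathbb E\det(I+X)^2\le\sum_k(m\beta)^k\le1/(1-m\beta)$, where $m\beta\le1/(16C_0^2)$.

By Cauchy–Schwarz, $\alpha\ge\Pr(\mathcal A)^2(1-m\beta)$. Lemma A.6 gives $\Pr(\mathcal A)\ge1-81^me^{-b\rho^2/2}$. So $\alpha\ge0.9$ for large $C_0$, and (4) proves (a).

**Part (b).** The claim is trivial if $q^0=0$. Otherwise Hoeffding's inequality gives $\mathbb E\chi\ge1-mT^{-18}\ge0.9$. Now use (4) and $\frac34\cdot0.9^2>\frac12$.

**Part (c).** By Lemma A.7, the correction has $\ell_1$ norm at most $1/(10\sqrt T)$, so it contributes at most that much to $(M^\top q)_i$. The other term contributes $-\frac34\mathbb E_*\kappa\cdot\mathbb E_*\chi\cdot g^0_i$, where $|g_i^0|\le1$. If $g^0\ge0$, this is at most $1/(10T)$. Otherwise it is at most $1.1\,\mathbb E_*\chi$ for all $i$, and Hoeffding's inequality gives $\mathbb E\chi\le T^{-18}$. In both cases (c) follows. ∎

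### A.5 Corollary 3.7: the random instance

Part (a) is Theorem 3.4 with $T\le T^*/400^2$.

For the other parts, let $X=M-\frac12$ and $W=Y_0-\frac12$. The pairs $(X_{ti},W_{ti})$ are independent, identically distributed and centered. Since $n\sigma^2\le1$, their sub-Gaussian norms are at most $C\sigma$ and $C/\sqrt n$ respectively. Also

$$v:=\mathbb E[X_{ti}W_{ti}]=\mathbb EX_{ti}^2\ge c\sigma^2.$$

**Part (b).** Bernstein's inequality and the standard net argument (Vershynin, 2018, Chapters 2 and 4) show that, with probability at least $0.9$,

$$\|W\|\le C\sqrt{T/n},\qquad\|X^\top W-TvI\|\le C\sigma\sqrt{Tm/n},\qquad\frac{\|X^\top\mathbf 1\|_2\|W^\top\mathbf 1\|_2}T\le\frac{C\sigma m}{\sqrt n}.$$

For $T\ge CT^*$, the last two bounds give $s_{\min}(X^\top JW)\ge Tv/2$. Write $JW=VR$, so that $\|R\|\le\|W\|$ and $X^\top JW=(M^\top V)R$. It follows that

$$s_{\min}(M^\top V)\ge c\sigma^2\sqrt{nT}.$$

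This is at least $2\rho$ once $T\ge C(m+\ln T)/(n\sigma^2)^2$, which holds under the hypotheses of both (b) and (c). By (4), the conditional gain is always nonnegative. Theorem 3.6(a) therefore gives $\mathbb E[g_i]\ge0.45\gamma\ge1/(T\sqrt n)$.

**Part (c).** Let $\beta=c_1\sqrt{n/(m\ln T)}$ for a small constant $c_1$. Use the pilot $q^0=-\beta JW\mathbf 1/T$ when it is feasible, and $q^0=0$ otherwise.

The coordinates of $W\mathbf 1$ have sub-Gaussian norm at most $C\sqrt{m/n}$. For each $i$, the products $X_{ti}(W\mathbf 1)_t$ are independent over $t$, with mean $v$ and sub-exponential norm at most $C\sigma\sqrt{m/n}$. Apply Bernstein's inequality to their sum, and sub-Gaussian tail bounds to the centering term and to $\|W\mathbf 1\|_\infty$. By a union bound, with probability at least $0.9$ the pilot is feasible and

$$\|X^\top JW\mathbf 1-Tv\mathbf 1\|_\infty\le C\sigma\sqrt{mT\ln T/n}\le Tv/2.$$

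Then $g^0\ge\frac12\beta v\mathbf 1$. On the event from part (b), we also have $\|q^0\|_2\le C\beta\sqrt{m/(nT)}$. Hence

$$\tau\le\frac{C\beta}n\sqrt{\frac{m\ln T}T}\le\frac{\beta v}4.$$

Both events hold with probability at least $0.8$. Theorem 3.6(b) gives $\mathbb E[g_i]\ge\beta v/5$.

**Part (d).** Let $\hat X_{ti}$ be the posterior mean of $X_{ti}$ given all the data. These variables are independent and centered. Suppose that a batch contains $k$ ones, and put $u=2k-n$ and $a(x)=\operatorname{artanh}(2x)$. The likelihood of $X_{ti}=x$ is proportional to $(1-4x^2)^{n/2}e^{ua(x)}$, and $|x|\le|a(x)|\le3|x|$ on $[-\frac14,\frac14]$.

Let $\mathbb E'$ denote expectation under the prior reweighted by $(1-4x^2)^{n/2}$, and let $\Lambda(u)=\ln\mathbb E'e^{ua}$. The prior is symmetric and the weight decreases in $|x|$, so $0\le\Lambda(u)\le\frac92\sigma^2u^2$. We have $\hat X_{ti}=0$ when $u=0$. For $u\ne0$, symmetry and the convexity of $\Lambda$ give

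$$|\hat X_{ti}|\le|\Lambda'(u)|\le\Lambda(2u)/|u|\le18\sigma^2|u|.$$

Since $u$ has sub-Gaussian norm at most $C\sqrt n$, that of $\hat X_{ti}$ is at most $C\sigma^2\sqrt n$. For any conversion,

$$\frac1m\sum_i\mathbb E[g_i]=-\mathbb E\sum_tp_t\cdot\frac1m\sum_i\hat X_{ti}\le\mathbb E\max_t\Big|\frac1m\sum_i\hat X_{ti}\Big|\le C\sigma^2\sqrt{\frac{n\ln T}m}.$$

This proves (d). ∎
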